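# On Spare Registers in Local Register Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local register allocation (LRA) asks for the cheapest schedule of loads and stores that executes a basic block with $N$ registers. The problem is NP-hard. In this paper, we ask how many spare registers a polynomial-time allocator needs in order to do as well as the optimum does with $N$. When spill costs are within a constant factor of one another, the answer is $\Theta(N^{1/4})$. Below this threshold, the best approximation ratio with $D\ge1$ spare registers is $1+\Theta(1/D^3)$. The algorithm is randomized. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and hold even for off-line paging with write-backs. If spill costs vary by a factor $C\ge 2$, then $O(\log C)$ times as many spare registers give the same guarantees.

## 1. INTRODUCTION

A compiler must decide which values stay in registers and which are sent to memory. Within a basic block, all future references are known, and yet the decision is hard. The reason is that a computed value is stored only once, but must be reloaded after every eviction. Thus, one store couples eviction decisions that lie far apart in the block.

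### 1.1. *Spare Registers*

Farach-Colton and Liberatore [9] prove the NP-hardness of local register allocation (LRA) by a reduction from set cover. In their instances, at most $N+1$ variables compete for $N$ registers. A single extra register therefore removes all spill code. It is natural to wonder whether the difficulty of LRA always lies in the last few registers.

We give the allocator $N+D$ registers and compare its cost with $\mathrm{OPT}(N)$, the optimum cost with $N$ registers. The additional $D$ registers will be called *spare*. We ask two questions. How fast does the best polynomial-time approximation ratio fall as $D$ grows? How large must $D$ be before the ratio falls all the way to one?

### 1.2. *Previous Work*

The formal study of LRA goes back to Horwitz *et al.* [12], whose dynamic program is exponential in the number of registers. NP-hardness is due to Carlisle [7] and, in the model used here, to Farach-Colton and Liberatore [9]. The latter give a $(2-1/K)$-approximation algorithm, where $K$ is the largest number of value ranges of a variable. We know of no better published ratio. Beckmann *et al.* [5] show that off-line caching with write-backs is Max-SNP-hard. Bouchez *et al.* [6] classify the variant in which a spilled variable is evicted everywhere.

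Extra memory is a classical resource in on-line paging [17]. There, the optimal deterministic ratio is $(N+D)/(D+1)$, which approaches one only when $D$ is much larger than $N$. On-line algorithms that account for write-backs appear in [3, 5]. Albers *et al.* [1] use extra memory off-line for pages of different sizes. To our knowledge, the number of spare registers needed to match the off-line optimum of LRA has not been studied.

Our methods come from discrepancy theory. We use partial colorings [4, 18] in the algorithmic form of Rothvoss [15]. Partial colorings have been applied to families of permutations [19] and to additive rounding for bin packing [11]. Our Lemma 4.3 is related to a bound of Heck *et al.* [10] on the Gaussian measure of normalized zonotopes, although our sets need not be normalized. Our reduction follows Charikar *et al.* [8] in amplifying a bounded-occurrence gap problem with a sign matrix.

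### 1.3. *New Results*

Suppose that there are $M$ variables with spill costs in $[1,C]$, and let
$$\ell=1+\lfloor\log_2\min\{C,M\}\rfloor .$$
We give a randomized algorithm that uses $D\ge1$ spare registers, runs in expected polynomial time, and has ratio $1+O((\ell/D)^3)$. With $O(\ell^{3/4}N^{1/4}+\ell)$ spare registers, its cost is at most $\mathrm{OPT}(N)$. Neither bound depends on the length of the basic block. We also show that $O(\ell\sqrt K\log(2N))$ spare registers suffice to match $\mathrm{OPT}(N)$.

For bounded $C$, the first two bounds are tight. There is a constant $\varepsilon>0$ such that, for $1\le D\le\varepsilon N^{1/4}$, the ratio $1+\varepsilon/D^3$ cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is so even with unit costs and one reference per step.

We do not know whether the dependence on $\ell$ is necessary. Our constants are large, and we have not tried to reduce them.

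### 1.4. *Contents*

Section 2 defines the problem and collects the results that we quote. Section 3 proves the lower bounds. Section 4 gives the algorithms.

## 2. PRELIMINARIES

### 2.1. *Local Register Allocation*

We use the model of [9]. A basic block has steps $1,\dots,r$. At step $j$, a set $a_j$ of at most $N$ variables is read or written, and all of them must be in registers. A variable is written at most once, before it is read. Loading or storing variable $i$ costs $S_i\in[1,C]$. The first load of a variable that is neither written nor initially in a register is compulsory and is not counted. We denote by $W$ the set of variables that must be stored if they are evicted while live. The case $C=1$ and $|a_j|=1$ is *write-back paging*.

A *value range* of $i$ is a maximal interval of steps in which $i$ is not referenced, but has already entered a register and will be needed again. We write $i(e)$ for the variable that owns range $e$. An eviction along $e$ causes a reload of cost $c_e=S_{i(e)}$. The one exception is a range that follows the last reference to a variable that is live on exit, for which $c_e=0$.

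An allocation is determined, without loss of generality, by the ranges along which evictions occur [9, Section 4.1]. Let $y_e$ indicate an eviction along $e$, and let $x_i$ indicate that $i$ is stored. The *occupancy* of step $j$ is
$$\mathrm{occ}_j(y)=|a_j|+\sum_{e\ni j}(1-y_e).$$
Then $\mathrm{OPT}(N)$ is the integer optimum of
$$
\begin{aligned}
\min\quad&\sum_{i\in W}S_ix_i+\sum_e c_ey_e\\
\text{s.t.}\quad&\mathrm{occ}_j(y)\le N&&j=1,\dots,r,\\
&0\le y_e\le x_{i(e)}\le1&&\text{for all }e,
\end{aligned}\tag{1}
$$
where $x_i=1$ for $i\notin W$. We write $\mathrm{LP}(N)$ for the fractional optimum. Once $x$ is integral, (1) is a minimum cost network flow problem. Hence, a feasible $y$ can then be made integral in polynomial time at no extra cost [9, Section 4.4].

### 2.2. *Gaussian Measure and Partial Coloring*

We denote the standard Gaussian measure by $\gamma$. A *symmetric set* will mean a closed convex set that is symmetric about the origin. In the following facts, $h$ is a centered Gaussian vector and $\Gamma,\Gamma'$ are symmetric sets.

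**(G1)** (Royen [16]) $\Pr(h\in\Gamma\cap\Gamma')\ge\Pr(h\in\Gamma)\Pr(h\in\Gamma')$.

**(G2)** (Anderson [2]) $\Pr(h\in\Gamma+v)\le\Pr(h\in\Gamma)$ for every $v$. Moreover, $\Pr(h\in\Gamma)$ does not decrease when the covariance of $h$ decreases in the semidefinite order.

**(G3)** Suppose that $h$ has covariance at most the identity and that $\sum w_e^2\le v$. Then the probability that all partial sums of the $w_eh_e$, in a fixed order, lie in $[-d,d]$ is at least
$$\max\{\exp(-2v/d^2),\ 1-2\exp(-d^2/2v)\}.$$

For (G3), we may assume by (G2) that $h$ is standard. The partial sums are then values of a Brownian motion $B_t$ at times $t\le v$. The first bound follows by stopping the martingale $\cos(\pi B_t/2d)\exp(\pi^2t/8d^2)$, and the second from the reflection principle.

**(G4)** (Rothvoss [15]) Given a separation oracle for a symmetric set $\Gamma\subseteq\mathbb R^n$ with $\gamma(\Gamma)\ge\exp(-n/500)$, one can find in randomized polynomial time a point of $\Gamma\cap[-1,1]^n$ with at least $n/9000$ coordinates equal to $\pm1$.

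The output of (G4) can be checked, so we repeat the algorithm until it succeeds.

## 3. HARDNESS WITH SPARE REGISTERS

In this section, we prove the following lower bound.

**THEOREM 3.1.** *There is a constant $\varepsilon>0$ with the following property. Let $D=D(N)$ be a polynomial-time computable integer function with $1\le D\le\varepsilon N^{1/4}$ for all large $N$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for write-back paging finds, with probability at least $2/3$, an allocation with $N+D$ registers of cost at most $(1+\varepsilon/D^3)\,\mathrm{OPT}(N)$.*

The reduction is from three-dimensional matching. An instance has three disjoint parts of $m_0$ elements each and a set of triples, each with one element from every part. Petrank [14] shows that there are constants $B$ and $\zeta_0>0$ for which the following problem is NP-hard. Given an instance in which every element lies in at most $B$ triples, decide whether it has a perfect matching or every matching has at most $(1-\zeta_0)m_0$ triples. We may assume that every element lies in some triple.

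For a set $X$ of triples, the *error* of an element is the number of triples of $X$ that contain it, minus one. Suppose that $k$ elements have nonzero error. If we delete the triples of $X$ that contain an element of positive error, we obtain a matching that misses at most $(1+3B)k$ elements. Hence, in a negative instance, every $X$ has $k\ge\zeta_0m_0/2B$.

Spare registers can absorb small errors. To produce large ones, we add errors with random signs. The next lemma is an elementary relative of Kashin's theorem [13].

**LEMMA 3.2.** *There is an integer $\kappa\ge2$, depending only on $B$, such that the following holds for every $P\ge 1$. With probability at least $9/10$, a list $\Xi$ of $\kappa P$ independent uniform vectors from $\{-1,1\}^P$ satisfies*
$$\sum_{\xi\in\Xi}|\langle\xi,v\rangle|\ge\frac{\kappa\sqrt P}{16}\,|\operatorname{supp}v|\qquad\text{for all }v\in\{-1,0,\dots,B-1\}^P.\tag{2}$$

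*Proof.* Fix $v\ne0$. Since $\mathbb E\langle\xi,v\rangle^4\le3\|v\|_2^4$, the Paley–Zygmund inequality gives $|\langle\xi,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, this holds for at least one-eighth of the list, except with probability $\exp(-\kappa P/128)$. Now (2) follows from $\|v\|_2\ge|\operatorname{supp}v|/\sqrt P$. For large $\kappa$, a union bound over the $(B+1)^P$ vectors completes the proof. ∎

*Proof of Theorem 3.1.* Let
$$\zeta=\zeta_0/4B,\qquad A=\lceil864\kappa/\zeta\rceil,\qquad N=2Bm_0,\qquad P=(AD)^2 .$$
If $\varepsilon$ is small enough, then $P^2\le m_0$. Add isolated triples on new elements until the size $m$ of each part is a multiple of $P^2$, with $m\le2m_0$. There are now $n\le N$ triples. In a negative instance, every set of triples has nonzero error on at least $\zeta m$ elements. Draw $\Xi$ as in Lemma 3.2.

*The basic block.* We first allow several references per step. There is one variable for each triple, and all of them are written in the first step. All costs are one, the registers are initially empty, and no variable is live on exit.

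Arrange each of the three parts into $m/P^2$ arrays of $P\times P$ elements. The block contains one *round* for every array and every $\xi\in\Xi$. Thus, there are $G=3\kappa m/P$ rounds. Before and after each round is a step that reads all $n$ triple variables.

To define a round, split each row of its array into two sets according to the signs of $\xi$. Call the resulting sets $U_1,\dots,U_q$, where $q=2P$. Let $T_h$ be the set of triples that meet $U_h$. The sets $T_h$ are disjoint, and $|T_h|\ge|U_h|$.

The round has steps $j=1,\dots,2q-1$. Index $h$ is *open* at step $j$ if $h\le j\le h+q-1$. Step $j$ reads all triple variables outside the open sets $T_h$. It also reads
$$N-n+\sum_{h\text{ open}}|U_h|$$
fresh variables that occur nowhere else. These are at most $N$ references in all. Each variable of $T_h$ has one value range in the round. If $|U_h|+b_h$ variables of $T_h$ are evicted along this range, then
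$$\text{the occupancy of step }j\text{ is }N-\sum_{h\text{ open}}b_h.\tag{3}$$

*Positive instances.* Store the variables of a perfect matching and evict them along all their ranges. Then every $b_h$ is zero, so $N$ registers suffice. The cost is
$$z=m+GP^2\le4\kappa mP .$$

*Negative instances.* Assume (2), and consider any allocation with $N+D$ registers. Let $X$ be the set of stored triples, and put $\Delta=|X|-m$.

Fix a round, and let $d_h=|X\cap T_h|-|U_h|$. This is the total error of the elements of $U_h$. Only stored variables can be evicted, so $b_h\le d_h$.

The open sets of indices are exactly the prefixes and suffixes of $1,\dots,q$. By (3), every prefix and every suffix of $b_1,\dots,b_q$ has sum at least $-D$. Put $Z=\sum_h b_h$ and $\theta=\max\{0,b_1,\dots,b_q\}$. It follows that $Z\ge-D$ and $Z\ge\theta-2D$. In particular, the round has at least $P^2+\theta-2D$ reloads. Moreover,
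$$\sum_h|d_h|\le\sum_h|b_h|+\sum_h(d_h-b_h)\le(2q\theta-Z)+\Big(\sum_hd_h-Z\Big)\le4P\theta+\sum_hd_h+2D.\tag{4}$$

We add (4) over all rounds, and denote the sum of the values $\theta$ by $\Theta$. An array row with error vector $v$ contributes at least $|\langle\xi,v\rangle|$ to the left side in the round of $\xi$. By (2), the left sides therefore add up to at least $\kappa\zeta m\sqrt P/16$. The errors in each part add up to $\Delta$, so the terms $\sum_hd_h$ add up to $3\kappa P\Delta$. Hence,
$$\frac{\kappa\zeta m\sqrt P}{16}\le4P\Theta+3\kappa P\Delta+2DG\le3\kappa P(\Theta+\Delta+DG).$$
The cost of the allocation is at least
$$z+\Delta+\Theta-2DG\ \ge\ z+\frac{\zeta m}{48\sqrt P}-3DG\ =\ z+\frac m{\sqrt P}\Big(\frac\zeta{48}-\frac{9\kappa}A\Big)\ \ge\ z+\frac{\zeta m}{96\sqrt P}.$$
Since $z\le4\kappa mP$ and $\sqrt P=AD$, this exceeds $(1+\varepsilon/D^3)z$ when $\varepsilon<\zeta/(384\kappa A^3)$.

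*One reference per step.* As in [9], we simulate a simultaneous reference by repetition. Write the triple variables one at a time. Replace each read of a set $Y$ by $2z+2$ passes through $Y$, one variable at a time. The allocation for a positive instance carries over at the same cost.

Conversely, take an allocation of cost at most $2z$ for the new block. For each $Y$, some pass after the first contains no load of a variable of $Y$. All of $Y$ is in registers at the start of that pass. The configurations at these moments form an allocation for the original block, with no more registers and no greater cost. The gap is therefore preserved.

An algorithm as in the theorem would now distinguish positive from negative instances with bounded error. ∎

When $D$ is constant, so is $P$, and a list satisfying (2) can be fixed in advance. In that case, the reduction is deterministic and proves NP-hardness.

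## 4. ALGORITHMS

The main result of this section is the following.

**THEOREM 4.1.** *There are an absolute constant $A$ and a randomized algorithm with the following property. Given an LRA instance and an integer $D\ge1$, the algorithm finds in expected polynomial time an allocation with $N+D$ registers of cost at most*
$$\big(1+A(\ell/D)^3\big)\,\mathrm{OPT}(N).$$
*If $D\ge A(\ell^{3/4}N^{1/4}+\ell)$, the cost is at most $\mathrm{LP}(N)\le\mathrm{OPT}(N)$.*

Half of the spare registers are given to the linear program, where they lower the cost. The other half absorb the errors made in rounding $x$. Most store decisions are rounded by partial coloring, with the evictions following in proportion.

For the remaining decisions, we exploit a feature of LRA: a stored variable may be evicted along any subset of its ranges. Raising $x_i$ slightly lets us adjust all the ranges of $i$ independently, and these adjustments cancel much of the rounding error.

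### 4.1. *The Price of a Register*

Fix an integer $D_0\ge1$ and let $N'=N+D_0$. Let $(x,y)$ be an optimum fractional solution of (1) with $N'$ registers. Let $\mu_j\ge0$ be optimum Lagrangian multipliers for the occupancy constraints. We write $\mu(e)=\sum_{j\in e}\mu_j$ and $|\mu|=\sum_j\mu_j$.

A variable $i$ is *fractional* if $0<x_i<1$. A range $e$ is *active* if, in this optimum solution, $i(e)$ is fractional and $y_e>0$.

**LEMMA 4.2.**

(a) $\mathrm{LP}(N')\le\mathrm{LP}(N)-D_0|\mu|$.

(b) *If $i$ is fractional, then $S_i\le|\mu|$, and its active ranges satisfy $c_e\le\mu(e)\le2S_i$.*

(c) *With sums taken over the active ranges,*
$$\sum_e S_{i(e)}y_e\le\mathrm{LP}(N')\qquad\text{and}\qquad\sum_e S_{i(e)}(1-x_{i(e)})\le N'|\mu|.$$

*Proof.* The Lagrangian is the cost plus $\sum_j\mu_j(\mathrm{occ}_j(y)-N')$. Its minimum subject to the remaining constraints is $\mathrm{LP}(N')$ and is attained at $(x,y)$. Evaluating it at an optimum solution for $N$ registers gives (a).

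The part of the Lagrangian that depends on $i\in W$ is $S_ix_i+\sum_{e:i(e)=i}(c_e-\mu(e))y_e$. By minimality, $y_e>0$ implies $\mu(e)\ge c_e$. If $i$ is fractional, minimality also forces
$$\sum_{e:i(e)=i}\max\{0,\mu(e)-c_e\}=S_i.\tag{5}$$
Since the ranges of $i$ are disjoint, (b) follows.

At most one range of $i$ has $c_e=0$, and for that range $S_iy_e\le S_ix_i$. This proves the first inequality of (c).

Suppose that a fractional variable $i$ has $k_i$ active ranges. By (5),
$$\sum_{e:i(e)=i}\mu(e)\ge(k_i-1)S_i+S_i=k_iS_i .$$
Multiply by $1-x_i$, use $1-x_i\le1-y_e$, and add over the fractional variables. We obtain
$$\sum_ik_iS_i(1-x_i)\le\sum_j\mu_j\sum_{e\ni j}(1-y_e)\le N'|\mu|.\qquad∎$$

### 4.2. *Balancing Two Orders*

Let $E$ be a finite set with two linear orders and weights $w_e\in[0,1]$. In the application, these will be ranges ordered by their first and by their last steps. A vector $v\in\mathbb R^E$ is *$d$-balanced* if $|\sum_{e\in T}w_ev_e|\le d$ for every prefix $T$ of either order. Define the symmetric set
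$$\Gamma(d,\delta)=\{g\in\mathbb R^E:\ g-f\text{ is }d\text{-balanced for some }f\text{ with }\|f\|_\infty\le\delta\}.$$
The next lemma measures how much the correction $f$ helps.

**LEMMA 4.3.** *Let $\Lambda=\sum_ew_e$ and $d>0$. Then*

(a) $\gamma(\Gamma(d,0))\ge\exp(-4\sum_ew_e^2/d^2)$;

(b) *for $0<\delta\le1$,* $\ \gamma(\Gamma(d,\delta))\ge\exp\big(-O(\Lambda/(d^{7/2}\delta^{3/2}))\big)$.

*Proof.* Part (a) follows from (G3) and (G1).

For (b), put $\lambda=\delta d$, so that the claimed exponent is $O(\Lambda/(d^2\lambda^{3/2}))$. If $\lambda$ is bounded by a constant, (b) follows from (a). By rescaling, it is thus enough to prove the bound for $\Gamma(10d,2\delta)$ when $\lambda$ is large.

Let $t^2=12\ln\lambda$ and $b=d^2/t^2$. Since $d\ge\lambda$, we have $b\ge1$. Cut each order greedily into consecutive *full segments* of weight between $b$ and $2b$, followed by at most one segment of weight less than $b$. Each full segment $T$ defines a vector with entries $w_e$ on $T$ and zero elsewhere. Let $\Pi$ be the orthogonal projection onto the span of these vectors. Its rank is at most $2\Lambda/b$.

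Call $e$ *heavy* if $\Pi_{ee}>\delta^2/t^2$. The trace of $\Pi$ equals its rank, so at most $2\Lambda t^4/\lambda^2$ elements are heavy.

Decompose a standard Gaussian vector as $g=p+q+h$. Here $p=g-\Pi g$, while $q$ and $h$ are the restrictions of $\Pi g$ to the heavy and to the other coordinates, respectively. We define four events, each of which is a symmetric set of vectors $g$.

*Event 1: $p$ is $d$-balanced.* The weighted sum of $p$ over a full segment is zero. It therefore suffices to bound the partial sums within each segment. By (G3), a segment of weight $v\le2b$ fails with probability at most
$$2\exp(-d^2/2v)\le(v/b)\exp(-d^2/4b)=(v/b)\lambda^{-3}.$$
Here we used that $\exp(-d^2/2v)/v$ increases for $v\le d^2/2$. The failure probability is at most $1/2$, and $1-s\ge\exp(-2s)$ for $0\le s\le1/2$. By (G1), Event 1 has probability at least $\exp(-4\Lambda t^2/(d^2\lambda^3))$.

*Event 2: $q$ is $d$-balanced.* Apply (G3) to the heavy coordinates in each order. By (G1), the probability is at least $\exp(-8\Lambda t^4/(d^2\lambda^2))$.

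For the other two events, cut both orders again, with $d/\delta\ge1$ in place of $b$. Call the new segments *pieces*. A piece has weight at most $2d/\delta$, and there are at most $2\Lambda\lambda/d^2$ full pieces.

Each $h_e$ has variance at most $\delta^2/t^2$, so
$$\mathbb E\max\{0,|h_e|-\delta\}\le\delta\exp(-t^2/2)=\delta\lambda^{-6}.$$
For a piece $T$ of weight $w(T)$, the *excess* $R_T=\sum_{e\in T}w_e\max\{0,|h_e|-\delta\}$ therefore satisfies
$$\mathbb E R_T\le w(T)\,\delta\lambda^{-6}\le2d\lambda^{-6}.\tag{6}$$

*Event 3: $\sum_{e\in T}w_e|h_e|\le3d$ for every piece $T$.* A piece fails only if $R_T>d$. By (6), Markov's inequality, and (G1), the probability of Event 3 is at least $\exp(-4\Lambda/(d^2\lambda^5))$.

*Event 4: there is an $f$ with $\|f\|_\infty\le2\delta$ such that $|\sum_{e\in T}w_e(h_e-f_e)|\le d$ for every prefix $T$ made of full pieces.* We bound this probability by the entropy method. Let $\bar h$ be $h$ with each coordinate truncated to $[-\delta,\delta]$. Let $U$ be uniform in $[0,1)$ and independent of $g$. Give each prefix $T$ made of full pieces the label
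$$\Big\lfloor U+\frac1d\sum_{e\in T}w_e(h_e-\bar h_e)\Big\rfloor .$$
The empty prefix has label zero. By (6), the difference of two consecutive labels is an integer whose expected absolute value is at most $s=2\lambda^{-6}$. Comparison with the distribution on the integers proportional to $s^{|k|}$ shows that this difference has entropy at most
$$\ln\Big(1+\frac{2s}{1-s}\Big)+s\ln\frac1s=O(\lambda^{-3}).$$
By subadditivity, the vector of all labels has entropy $H=O(\Lambda/(d^2\lambda^2))$.

Conditioning does not increase entropy, so the bound $H$ also holds for some fixed value of $U$. For that value, there is a set $\mathcal A$ of vectors $g$, with $\gamma(\mathcal A)\ge\exp(-H)$, on which all labels are constant. Fix $g_0\in\mathcal A$. The vector $h$ is linear in $g$. Hence, for every $g\in\mathcal A$, the vector $g-g_0$ belongs to Event 4, with $f=\bar h(g)-\bar h(g_0)$. By (G2), Event 4 has probability at least $\exp(-H)$.

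Suppose that all four events hold, and take $f$ from Event 4. Any prefix consists of full pieces and part of one more piece. On that last part, $h$ contributes at most $3d$ and $f$ at most $4d$. Thus, $h-f$ is $8d$-balanced and $g-f$ is $10d$-balanced. By (G1),
$$\gamma(\Gamma(10d,2\delta))\ge\exp\Big(-O\Big(\frac{\Lambda\ln^2\lambda}{d^2\lambda^2}\Big)\Big)\ge\exp\Big(-O\Big(\frac\Lambda{d^2\lambda^{3/2}}\Big)\Big).\qquad∎$$

### 4.3. *Rounding a Cost Class*

A *class* of scale $S$ is a set of fractional variables with $S\le S_i<2S$. Fix a class, and let $E$ be the set of its active ranges. We will change only the $x_i$ of the class and the $y_e$ with $e\in E$.

Partition $E$ into *bundles*. A range with first step $j$ goes into the bundle numbered $\lfloor(\mu_1+\dots+\mu_{j-1})/S\rfloor$. By Lemma 4.2(b), the bundles have two properties.

- **(B1)** The ranges in a bundle belong to distinct variables. Indeed, of two active ranges of one variable, the earlier has $\mu(e)\ge c_e\ge S$.
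- **(B2)** The ranges that contain a given step lie in at most five bundles, because every $e\in E$ has $\mu(e)<4S$.

Order each bundle by first steps and by last steps. Within a bundle, the ranges that contain step $j$ are the difference of two nested prefixes, one from each order. Consequently, for any weights $w_e$,
$$\text{if }v\text{ is }d\text{-balanced in every bundle, then }\Big|\sum_{e\in E,\ e\ni j}w_ev_e\Big|\le10d\text{ for all }j.\tag{7}$$

Let $F$ be whichever of the two affine functions
$$\sum_{e\in E}y_e\qquad\text{and}\qquad\sum_{e\in E}(1-x_{i(e)})$$
is smaller at the initial solution, and let $\Lambda$ be its initial value. Raising $x$ with $y$ fixed does not increase $F$. We will maintain $F\le\Lambda$.

At any current solution, define $w_i=\min\{x_i,1-x_i\}$. For $e\in E$ and $i=i(e)$, put $w_e=w_iy_e/x_i$ if $i$ is still fractional, and $w_e=0$ otherwise. Then $w_e\le y_e$ and $w_e\le w_i\le1-x_i$. Hence,
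$$\sum_{e\in E}w_e\le F\le\Lambda.\tag{8}$$

Throughout, let $\beta=1/45000$.

**LEMMA 4.4.** *Let $I$ be a set of at least three currently fractional variables of the class, let $E_I\subseteq E$ be their ranges, and let $0\le\delta\le1$. In expected polynomial time, we can find $\chi\in[-1,1]^I$ and $f\in[-\delta,\delta]^{E_I}$ such that at least $\beta|I|$ coordinates of $\chi$ are $\pm1$ and the direction*
$$\Delta x_i=w_i\chi_i,\qquad\Delta y_e=w_e(\chi_{i(e)}-f_e)$$
*changes neither the cost nor $F$. The direction changes each occupancy by at most*
$$O\Big(\Big(\frac{\sum_{e\in E_I}w_e^2}{|I|}\Big)^{1/2}\Big)\quad\text{if }\delta=0,\qquad\qquad O\Big(\Big(\frac\Lambda{|I|\,\delta^{3/2}}\Big)^{2/7}\Big)\quad\text{if }\delta>0 .$$

*Proof.* Split $I$ into three parts, each of size at least $|I|/5$. For a part $J$, consider the vectors $\chi\in\mathbb R^J$ such that, in every bundle restricted to the ranges of $J$, the vector $(\chi_{i(e)})_e$ lies in $\Gamma(d,\delta)$. These vectors form a symmetric set. The set is the projection of an explicit polyhedron, so linear programming provides a separation oracle.

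If $\chi$ is standard Gaussian, then by (B1) so is its image in each bundle. By (G1), Lemma 4.3, and (8), the set has measure at least $\exp(-|J|/500)$ for a value of $d$ of the order stated in the lemma. Now (G4) gives $\chi$, and linear programming gives the corresponding $f$. By (7), the resulting direction changes each occupancy by at most $10d$.

We have obtained three directions with disjoint supports. Keeping the cost and $F$ unchanged imposes two homogeneous linear equations on a combination of them. Choose a nonzero solution, scaled so that its largest coefficient has absolute value one. The combination has the required properties and changes each occupancy by at most $30d$. ∎

If $(\chi,f)$ satisfies the lemma, then so does $(-\chi,-f)$. We use the directions in two ways.

*Plain move.* Take $\delta=0$ and add the direction to $(x,y)$. Each $y_e$ changes in proportion to $x_{i(e)}$, so $0\le y_e\le x_{i(e)}\le1$ is preserved. If $\chi_i=\pm1$, then one of the two signs of the direction makes $x_i$ integral. We choose a sign that makes at least $\beta|I|/2$ variables integral.

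*Padded move.* Take $0<\delta\le\beta/128$ and set, for $i\in I$ and its ranges $e\in E_I$,
$$x_i'=x_i+\frac{w_i(\chi_i+\delta)}4,\qquad y_e'=y_e+\frac{w_e(\chi_i-f_e)}4 .$$
Since $-f_e\le\delta$, we have $0\le y_e'\le y_ex_i'/x_i\le x_i'$. Moreover, $w_i'\ge w_i/2$, so $i$ remains fractional. The move consists of a quarter of the direction and an increase of $x$. Hence, $F$ does not grow, and the cost grows by at most $S\delta|I|$.

Let $s_i=1$ if $x_i\le1/2$ and $s_i=-1$ otherwise. For a padded move, we choose the sign of the direction so that $\sum_i s_i\chi_i\le0$. We have $w_i'\le w_i(1+v_i)$, where $v_i=s_i(\chi_i+\delta)/4$. Also, $\ln(1+v)\le v-v^2/4$ for $|v|\le1/2$, and $v_i^2\ge1/64$ whenever $\chi_i=\pm1$. Therefore,
$$\sum_{i\in I}\ln w_i'-\sum_{i\in I}\ln w_i\le\Big(\frac\delta4-\frac\beta{256}\Big)|I|\le-\frac{\beta|I|}{512}.\tag{9}$$

Thus, padded moves drive the variables toward integrality, and plain moves complete the rounding.

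**LEMMA 4.5.** *For any $d\ge1$, all variables of the class can be made integral in expected polynomial time, in such a way that each occupancy grows by $O(d)$ and the cost grows by $O(S(\Lambda/d^3+1))$.*

*Proof.* We proceed in stages. At the start of a stage, let $n$ be the number of fractional variables in the class, and put $\tau=nd^2/\Lambda$.

If $n<6$ or $\tau\le1/d$, set $x_i=1$ for these variables and stop. This costs at most $2S(6+\Lambda/d^3)$ and changes no occupancy.

Otherwise, if $\tau\ge1$, make one plain move on all $n$ variables. By (8), each occupancy changes by $O(\sqrt{\Lambda/n})=O(d\tau^{-1/2})$.

It remains to consider $1/d<\tau<1$. Put
$$\eta=\tau^2,\qquad\delta=\frac\beta{128}\cdot\frac{\tau^{-4/5}}d\le\frac\beta{128}.$$
As long as at least $n/2$ variables have $w_i>\eta$, make a padded move on all such variables. A variable that is moved keeps $w_i>\eta/2$. By (9), there are therefore $O(\ln(2/\tau))$ padded moves in the stage. Each changes every occupancy by
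$$O\Big(\Big(\frac\Lambda{n\delta^{3/2}}\Big)^{2/7}\Big)=O(d\tau^{2/35}),$$
and each raises the cost by at most $S\delta n=O(S\Lambda\tau^{1/5}/d^3)$.

More than $n/2$ of the fractional variables now have $w_i\le\eta$. Make one plain move on them. Their ranges satisfy $\sum w_e^2\le\eta\Lambda$, so each occupancy changes by $O(\sqrt{\eta\Lambda/n})=O(d\tau^{1/2})$.

Every stage but the last makes at least $\beta n/4$ variables integral. Hence, $\tau$ decreases geometrically from stage to stage. It follows that the sums
$$\sum_{\tau\ge1}\tau^{-1/2}\qquad\text{and}\qquad\sum_{\tau<1}\tau^{2/35}\ln(2/\tau)$$
over the stages are bounded by absolute constants. Both claimed bounds follow.

The number of moves is polynomial. To keep the numbers short, we take $d$ and $\delta$ to be nearby rationals, and after each move we round $x$ and $y$ up to a common grid with polynomially many bits. Rounding up preserves $y_e\le x_{i(e)}\le1$ and raises no occupancy. On a fine enough grid, its effect on the cost, on $F$, and on (9) is absorbed by the constants. ∎

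### 4.4. *General LRA*

*Proof of Theorem 4.1.* Let $A_0$ be a large constant. If $D<A_0\ell$, we use the 2-approximation algorithm of [9], which satisfies the theorem when $A\ge A_0^3$. Assume from now on that $D\ge A_0\ell$.

Solve the linear program of Section 4.1 with $D_0=\lceil D/2\rceil$. Set $x_i=1$ for every fractional variable with $S_i\le|\mu|/M$. This costs at most $|\mu|$. By Lemma 4.2(b), the costs of the remaining fractional variables differ by a factor of at most $\min\{C,M\}$. They therefore form at most $\ell$ nonempty classes, whose scales are distinct powers of two times the smallest of these costs. By Lemma 4.2,
$$\sum_{\text{classes}}S\le2|\mu|,\qquad\sum_{\text{classes}}S\Lambda\le\min\{\mathrm{LP}(N),\,N'|\mu|\}.\tag{10}$$

Apply Lemma 4.5 to every class. Take $d$ to be a sufficiently small constant multiple of $D/\ell$, so that each occupancy grows by at most $\lfloor D/2\rfloor$ in total. If $A_0$ is large enough, then $d\ge1$. Now $x$ is integral and every occupancy is at most $N+D$. A minimum cost flow computation makes $y$ integral.

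By Lemma 4.2(a) and (10), there is an absolute constant $A_1$ such that the cost is at most
$$\mathrm{LP}(N)-\frac D2|\mu|+A_1|\mu|+A_1\Big(\frac\ell D\Big)^3\min\{\mathrm{LP}(N),\,(N+D)|\mu|\}.$$
For large $A_0$, we have $A_1+A_1(\ell/D)^3D\le D/4$. The cost is then at most
$$\mathrm{LP}(N)-\frac D4|\mu|+A_1\Big(\frac\ell D\Big)^3\min\{\mathrm{LP}(N),\,N|\mu|\}.$$
The first term of the minimum gives the approximation ratio. The second shows that the cost is at most $\mathrm{LP}(N)$ as soon as $D^4\ge4A_1\ell^3N$. ∎

### 4.5. *Few Value Ranges*

Fewer spare registers are needed if no variable has many value ranges.

**THEOREM 4.6.** *If every variable has at most $K$ value ranges, where $K\ge1$, then an allocation of cost at most $\mathrm{OPT}(N)$ that uses $O(\ell\sqrt K\log(2N))$ spare registers can be found in expected polynomial time.*

*Proof.* Let $D_0$ be a large constant, and form the classes as in Section 4.4. In each class, make plain moves on all $n$ fractional variables until $n<3$ or $n\le\Lambda/N'$. Then set $x_i=1$ for the rest.

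While $n\ge\Lambda$, a move changes each occupancy by $O(\sqrt{\Lambda/n})$, and these changes add up to $O(1)$. There are $O(\log N')$ further moves. Each changes every occupancy by $O(\sqrt K)$, because $\sum w_e^2\le Kn$.

Plain moves do not change the cost. By (10), the variables that are stored outright cost $O(|\mu|)$ in total, with a constant independent of $D_0$. By Lemma 4.2(a), a large enough $D_0$ pays for them. A minimum cost flow computation completes the allocation. ∎

Before simultaneous references are removed, the instances of Section 3 have $K=3\kappa P=O(D^2)$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $\sqrt K$ in Theorem 4.6 cannot be replaced by a smaller power of $K$.
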